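# Optimal Step Sizes for SGD with a Random Horizon or an Arbitrary Averaging Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-smooth strongly convex problems, stochastic gradient descent (SGD) reaches the optimal $O(1/T)$ rate if its iterates are suitably averaged, or if its step sizes are tuned to the horizon $T$. Without either, every step-size schedule loses a factor $\log T$. We show that it suffices to know the *distribution* of the horizon. For every distribution on the positive integers, we give an explicit schedule whose last iterate, at an independent random horizon $\tau$ with that distribution, has error $O(\log(1/\delta)/\tau)$ with probability $1-\delta$. The constant does not depend on the distribution. The result rests on a formula for the worst-case error of SGD with arbitrary step sizes and arbitrary averaging weights, tight up to universal constants. The formula also determines the best schedule for every averaging rule, and the best averaging rule for every schedule. We obtain parallel results, in expectation, without strong convexity.

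## 1 Introduction

Stochastic gradient descent (SGD) minimizes a convex function $F$ from unbiased estimates of its subgradients. Its user makes two choices: the step sizes, and the rule that turns the iterates into a single output.

For strongly convex, non-smooth $F$, these choices decide whether the optimal $O(1/T)$ rate [8] is attained. Rakhlin, Shamir and Sridharan [17] showed that with step sizes $\Theta(1/t)$, the average of all iterates can have error $\Omega(\log(T)/T)$, while the average of a suffix is optimal. They asked whether averaging is needed at all, and which averaging scheme is best.

The first question is now understood at two extremes. If $T$ is known in advance, a schedule tuned to $T$ makes the last iterate optimal [10]. If nothing is known about $T$, the standard schedule gives $\Theta(\log(T)/T)$ [7, 19], and no schedule does better [3]. Without strong convexity, the corresponding rates are $1/\sqrt T$ and $\sqrt{\log(T)/T}$ [10, 12].

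This leaves open the case where the horizon is uncertain but not adversarial, as when a run may be interrupted or extended with known probabilities. Known optimal schedules slow down ahead of one chosen time, and a schedule cannot slow down ahead of every time. One might therefore expect a loss that grows with the uncertainty. We show that the loss is only a constant factor. Our contributions are the following.

- For every distribution of the horizon, we construct a schedule whose last iterate attains the known-horizon rate (Theorem 2). For strongly convex $F$, this also holds with high probability, and degrades gracefully if the distribution is misspecified (Theorem 4).
- We determine the worst-case error of SGD for every pair of a schedule and an averaging rule, up to universal constants (Theorem 1).
- We determine the best schedule for every averaging rule (Theorem 3). For strongly convex $F$ and weights $p_t$, the best attainable error has order $\sum_t p_t/t$. Thus any average of late iterates can be made optimal, whereas no schedule repairs the uniform average.

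Turning to related work, last-iterate upper bounds for general schedules appear in [4, 15, 20], where linear decay is shown to be optimal for a known horizon. Schedule-dependent lower bounds for the last iterate appear in [3, 12], and exact ones for smooth objectives in [6]. Particular averaging rules are analyzed in [5, 7, 13, 17, 19]. Methods that build averaging into the iteration, such as [16], avoid the last-iterate problem by changing the algorithm. We study unmodified SGD. To our knowledge, neither general random horizons nor arbitrary pairs of schedules and weights have been resolved for it.

We borrow several ideas. Comparing an iterate with an earlier one is due to Shamir and Zhang [19], and our parametrization of step sizes is that of Grimmer and Li [5]. Our hard instance combines the one-sided example of [17], the rare large jumps of Beretta et al. [1], and a maximum of linear functions as in [7]. Distances to sublevel sets are also used in [1], in dimension one. Lemmas 1 and 3 adapt classical arguments of Riesz [18] and of Coifman and Rochberg [2].

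## 2 Preliminaries

For a sequence $x$, we write $x[t,u]=\sum_{s=t}^u x_s$, and $x[I]$ for the sum over a set $I$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with $d$ arbitrary. We assume that $F$ is $\lambda$-strongly convex, meaning that $F-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal W$. We allow $\lambda=0$. Let $w^*$ be a minimizer, and write $\Delta(w)=F(w)-F(w^*)$.

At any $w\in\mathcal W$, an oracle returns a vector $\hat g$. Conditionally on the past, $\mathbb E\hat g$ is a subgradient at $w$ and $\mathbb E\|\hat g\|^2\le G^2$. SGD starts at a point with $\|w_1-w^*\|\le D$ and sets
$$w_t=\Pi_{\mathcal W}(w_{t-1}-\eta_t\hat g_t),\qquad t\ge2,$$
where $\hat g_t$ is the answer at $w_{t-1}$. When $\lambda>0$ we take $D=G/\lambda$, a bound that every point of $\mathcal W$ satisfies.

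A *schedule* is any deterministic sequence with $0<\eta_t<1/\lambda$ for $t\ge2$. It need not be monotone. To account for the starting point, we put $\eta_1=D/G$. Define
$$A_t=\prod_{s=2}^t(1-\lambda\eta_s)^{-1},\qquad a_t=\eta_tA_t,\qquad S_t=a[1,t],\qquad Q_t=\sum_{s\le t}a_s^2 .$$
If $\lambda=0$, then $A_t=1$ and $a_t=\eta_t$. If $\lambda>0$, then $A_t=\lambda S_t$. The standard schedule $\eta_t=1/(\lambda t)$ has $A_t=t$ and $a_t=1/\lambda$.

An *averaging rule* is a probability vector $p$ on $\{1,\dots,T\}$, extended by zero. Its output is $\bar w=\sum_tp_tw_t$. We write $\mathcal E(\eta,p)$ for the supremum of $\mathbb E\Delta(\bar w)$ over all problems as above, and $\mathcal E_T(\eta)$ for the special case $\bar w=w_T$.

All proofs are in Appendix A.

## 3 Arbitrary Step Sizes and Weights

For a nonnegative sequence $q$ on $\{1,\dots,T\}$, let
$$M_t=\max_{t\le u\le T}\frac{q[t,u]}{a[t,u]},\qquad R(a,q)=\sum_{t=1}^Ta_t^2M_t .$$
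The sequence $M$ is the one-sided Hardy–Littlewood maximal function of $q$, with time measured by $a$.

**Theorem 1.** *For every $\lambda\ge0$, schedule $\eta$ and averaging rule $p$, with $q_t=p_t/A_t$,*
$$\tfrac1{40}\,G^2R(a,q)\ \le\ \mathcal E(\eta,p)\ \le\ 5\,G^2R(a,q).$$
*The lower bound holds with a noiseless oracle in dimension at most $T$.*

For the standard schedule, both the last iterate and the uniform average have $R=\frac1{\lambda T}\sum_{t\le T}\frac1t$. The weights $p_t\propto t$ have $R=\frac{2}{\lambda(T+1)}$. These cases recover the rates of [7, 13, 17, 19].

For intuition, take $\lambda=0$ and $G=1$. Step $t$ can push the iterate a distance $\eta_t$ up a slope chosen by the adversary. With slope about $\eta_t/\eta[t,u]$, the displacement survives until time $u$. Meanwhile it adds about $\eta_t^2/\eta[t,u]$ to the error of iterates of total weight $p[t,u]$. The worst choice of $u$ costs $\eta_t^2M_t$. The theorem says that all these costs can be incurred together, and that nothing worse can happen.

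## 4 Recovering the Optimal Rate with Matched Step Sizes

Theorem 1 suggests slowing down whenever much weight lies just ahead. Given a nonzero sequence $r\ge0$ with $\sum_s r_s/s<\infty$, define
$$m_t=\sup_{u\ge t}\frac{r[t,u]}{u-t+1},\qquad \theta_t=16\sum_{s\ge1}\frac{s\,r_s}{\max\{s,t\}^2},\qquad \phi_t=\frac{\theta_t}{\max\{\theta_t,m_t\}} .$$
Here $m_t$ is the largest density of $r$ over windows starting at $t$, and $\theta_t$ is a smoothed density. The schedule *matched to $r$* is, for $t\ge2$,
$$\eta_t=\frac{\phi_t}{\lambda\,\phi[1,t]}\quad(\lambda>0),\qquad\qquad \eta_t=\frac DG\cdot\frac{\theta_t\phi_t}{\|\theta\|_2}\quad(\lambda=0).$$
In our uses of the second formula, $\|\theta\|_2$ is finite.

If $r$ is a point mass at $T$, then $\phi_t=\min\{1,16(T-t+1)/T\}$ for $t\le T$, which is a linear cooldown. Several well-separated atoms give a cooldown before each atom, followed by a restart. For clustered $r$, cooldowns are nested at many scales.

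Our main result is that this one rule handles every distribution of the horizon.

**Theorem 2.** *Let $\pi$ be any distribution on the positive integers, and let $\tau\sim\pi$ be independent of the run.*

1. *If $\lambda>0$, the schedule matched to $r=\pi$ satisfies $\mathbb E[\tau\,\Delta(w_\tau)]\le CG^2/\lambda$.*
2. *If $\lambda=0$, the schedule matched to $r_t=\pi_t\sqrt t$ satisfies $\mathbb E[\sqrt\tau\,\Delta(w_\tau)]\le CDG$.*

Up to constants, these are the optimal guarantees of an algorithm that is told $\tau$ in advance. No regularity or moment condition is imposed on $\pi$.

*Proof sketch.* Take $\lambda=1$. The cost of step $t$ is $\phi_t^2\max_u\pi[t,u]/\phi[t,u]$. Slowing down reduces $\phi_t^2$, but it also shrinks the denominators seen by earlier steps. This could force further slowdowns, until no progress is made. The maximal function prevents such a cascade: in any window starting at $t$, at least half of the indices $s$ have $m_s\le2m_t$. It follows that $\phi[t,u]\ge c\,\phi_t(u-t+1)$. Step $t$ therefore costs at most $C\phi_tm_t\le C\theta_t$, and $\sum_t\theta_t\le32$. ∎

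Matched schedules are also the best possible ones for every averaging rule.

**Theorem 3.** *For every averaging rule $p$,*
$$\inf_\eta\mathcal E(\eta,p)\asymp\frac{G^2}\lambda\sum_t\frac{p_t}t\quad(\lambda>0),\qquad \inf_\eta\mathcal E(\eta,p)\asymp DG\Big(\sum_{t=1}^\infty\frac{p[1,t]^2}{t^2}\Big)^{1/2}\quad(\lambda=0).$$
*These orders are attained by the schedules matched to $r_t=p_t/t$ and to $r=p$, respectively.*

In particular, any weighted average of any checkpoints in $[T/2,T]$ can be made optimal. For a few equally spaced checkpoints, the schedule resembles the cyclic step sizes used with weight averaging in practice [9]. On the other hand, the lower bound of [17] for the uniform average extends to every schedule.

The converse design problem is also solved by Theorem 1: the weights $p_t\propto t$ of [13] have an optimal counterpart for each schedule.

**Proposition 1.** *For $\lambda>0$ and every schedule,*
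$$\inf_p\mathcal E(\eta,p)\asymp\frac{G^2}{\lambda}\min_{u\le T}\frac{Q_u}{S_u^2}.$$
*This order is attained by $p_t\propto a_tS_t\mathbf 1_{t\le u}$, where $u$ is a minimizer.*

In Theorem 2, the problem is fixed before $\tau$ is drawn. If the problem may depend on the realized horizon, uncertainty does have a price.

**Proposition 2.** *Let $\lambda>0$. The schedule matched to a distribution $\pi$ satisfies, for every $T$,*
$$\mathcal E_T(\eta)\le\frac{CG^2}{\lambda T}\log\big(e\min\{T,1/\pi_T\}\big).$$
*Conversely, for every schedule and all $n,k\ge1$, some $T\in\{n,2n,\dots,kn\}$ has $\mathcal E_T(\eta)\ge cG^2\log(k)/(\lambda T)$.*

Thus $k$ candidate horizons can cost a factor $\log k$ against such an adversary, and never more. They cost only a constant factor when the horizon is drawn independently. A matched schedule also retains the optimal anytime rate $\log(T)/T$.

## 5 High-Probability Bounds

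With a bounded oracle, the first part of Theorem 2 holds with exponential tails.

**Theorem 4.** *Let $\lambda>0$, and suppose $\|\hat g_t\|\le G$ almost surely. For every distribution $\pi$, the schedule matched to $\pi$ satisfies*
$$\sum_{t\ge1}\pi_t\,\mathbb E\exp\Big(\frac{\lambda t\,\Delta(w_t)}{CG^2}\Big)\le2 .$$

Markov's inequality gives the first two consequences below. The third follows from the inequality $\mathbb E_{\nu'}X\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^X$.

- If $\tau\sim\pi$ is independent of the run, then $\Delta(w_\tau)\le CG^2\log(2/\delta)/(\lambda\tau)$ with probability at least $1-\delta$.
- With probability at least $1-\delta$, all $t$ with $\pi_t>0$ satisfy $\Delta(w_t)\le CG^2\log(2/(\pi_t\delta))/(\lambda t)$. This covers stopping rules that inspect the run.
- If $\tau$ is independent of the run but has law $\pi'$, then $\mathbb E[\tau\Delta(w_\tau)]\le CG^2(\log2+\mathrm{KL}(\pi'\|\pi))/\lambda$.

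## 6 Discussion

SGD needs neither averaging nor the value of the horizon to be optimal. The law of the horizon suffices, and the same step-size rule is optimal for every prescribed average.

Several questions remain. Our constants are large, and we have not tested matched schedules empirically. For $\lambda>0$, our lower bounds concern step sizes below $1/\lambda$. Finally, the distribution is given before the run. It would be interesting to allow forecasts of the horizon that are revised as the run proceeds.

## A Proofs

### A.1 Some Technical Results

We use Hardy's inequality and its dual. For $x\ge0$, both $\sum_u(x[1,u]/u)^2$ and $\sum_t(\sum_{u\ge t}x_u/u)^2$ are at most $4\sum_tx_t^2$.

Given $a>0$ and $q\ge0$, a *$z$-run* is a maximal interval of indices on which $M_t>z$.

**Lemma 1.** *Every $z$-run $I$ satisfies $q[I]>z\,a[I]$. Moreover, for every sequence with $x_0=0$,*
$$\sum_{t=1}^Tq_tx_t=\int_0^\infty\sum_{z\text{-runs }[s,u]}\ \sum_{t=s}^ua_t(x_t-x_{s-1})\,dz .$$

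*Proof.* Let $\Gamma_s(z)=\max_{s-1\le v\le T}(q[s,v]-z\,a[s,v])$, with $\Gamma_{T+1}=0$. Then $\Gamma_s=(q_s-za_s+\Gamma_{s+1})_+$, and $\Gamma_s(z)>0$ exactly when $M_s>z$. If $s$ lies in a $z$-run with right end $u$, unrolling the recursion gives
$$\Gamma_s(z)=q[s,u]-z\,a[s,u]>0 .$$
This proves the first claim.

In this situation put $L_s(z)=a[s,u]$, and otherwise put $L_s(z)=0$. The function $\Gamma_s$ is a maximum of finitely many affine functions, and one of slope $-L_s(z)$ is active at $z$. It vanishes for large $z$, so $\Gamma_s(z)=\int_z^\infty L_s$.

The index $t$ lies in a run when $z<M_t$, and a run starts at $t+1$ when $M_t\le z<M_{t+1}$. Hence the coefficient of $x_t$ on the right side of the identity is $a_tM_t-\Gamma_{t+1}(M_t)$. This equals $q_t$, because
$$q_t-M_ta_t+\Gamma_{t+1}(M_t)=\max_{v\ge t}\big(q[t,v]-M_t\,a[t,v]\big)=0.\qquad∎$$

**Rescaling.** Translate so that $w^*=0$ and $F(0)=0$. The function $h=F-\frac\lambda2\|\cdot\|^2$ is convex and nonnegative, with $h(0)=0$. If $g$ is the oracle's mean at $w$, then $g-\lambda w$ is a subgradient of $h$, so $\langle g,w\rangle\ge\lambda\|w\|^2$. It follows that $\lambda\|w\|\le G$ and $\mathbb E\|\hat g-\lambda w\|^2\le G^2$. In particular, $h$ is $G$-Lipschitz.

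Define
$$y_t=A_tw_t,\qquad \mathcal W_t=A_t\mathcal W,\qquad H_t(y)=A_th(y/A_t),\qquad f_t=H_t(y_t),$$
with $y_0=0$ and $f_0=0$. The sets $\mathcal W_t$ increase with $t$, and each $H_t$ is $G$-Lipschitz. Convexity and $h(0)=0$ give $H_t\le H_{t-1}$ on $\mathcal W_{t-1}$.

Put $v_1=-w_1/a_1$, and $v_t=\hat g_t-\lambda w_{t-1}$ for $t\ge2$. For all $t\ge1$,
$$y_t=\Pi_{\mathcal W_t}(y_{t-1}-a_tv_t),\qquad \mathbb E\|v_t\|^2\le G^2,\qquad f_t\le f_{t-1}+Ga_t\|v_t\|. \tag{1}$$
The last bound uses $\|y_t-y_{t-1}\|\le a_t\|v_t\|$ and $H_t(y_{t-1})\le f_{t-1}$. For $t\ge2$, the conditional mean of $v_t$ is a subgradient of $H_{t-1}$ at $y_{t-1}$. Thus the inner product in
$$\|y_t\|^2\le\|y_{t-1}\|^2-2a_t\langle v_t,y_{t-1}\rangle+a_t^2\|v_t\|^2 \tag{2}$$
has nonnegative conditional mean, and $\mathbb E\|y_t\|^2\le G^2Q_t$.

**Lemma 2.** *Let $q\ge0$ and $\ell\ge0$. Let $\chi_t$ be the indicator of $\max\{f_{t-1},f_t\}>\ell$. Then*
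$$\sum_{t=1}^Tq_t\,\mathbb E(f_t-\ell)_+\le\sum_{t=1}^Ta_t^2M_t\,\kappa_t,\qquad \kappa_t=\mathbb E\big[(G\|v_t\|+\tfrac12\|v_t\|^2)\chi_t\big].$$
*In particular, $\sum_tq_t\mathbb Ef_t\le\frac32G^2R(a,q)$.*

*Proof.* Fix $k\ge0$ and put $\ell'=\max\{\ell,f_k\}$. For $t\ge k$, let $K_t=\{y\in\mathcal W_t:H_t(y)\le\ell'\}$, with $K_0=\{0\}$ when $k=0$. These sets are closed, convex, increasing in $t$, and determined at time $k$. Let $d_t$ be the distance from $y_t$ to $K_t$, so $d_k=0$.

For $t>k$, let $y'$ be the projection of $y_{t-1}$ onto $K_{t-1}$. Since $y'\in K_t\subseteq\mathcal W_t$,
$$d_t^2\le d_{t-1}^2-2a_t\langle v_t,y_{t-1}-y'\rangle+a_t^2\|v_t\|^2\chi_t .$$
For $\chi_t=1$ this is nonexpansiveness of the projection, and for $\chi_t=0$ every term vanishes.

The inner product has conditional mean at least $(f_{t-1}-\ell')_+$. Indeed, it is zero if $y_{t-1}\in K_{t-1}$, which includes the case $t=1$. Otherwise the subgradient inequality applies. Also, by (1),
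$$(f_t-\ell)_+-(f_k-\ell)_+\le(f_t-\ell')_+\le(f_{t-1}-\ell')_++Ga_t\|v_t\|\chi_t .$$
With $x_t=\mathbb E(f_t-\ell)_+$, these facts give
$$a_t(x_t-x_k)\le\tfrac12\mathbb E[d_{t-1}^2-d_t^2]+a_t^2\kappa_t .$$
Summing, $\sum_{t=k+1}^ua_t(x_t-x_k)\le\sum_{t=k+1}^ua_t^2\kappa_t$ for all $u>k$. Apply this to each run in Lemma 1. For the last claim, take $\ell=0$ and use $\kappa_t\le\frac32G^2$. ∎

**Lemma 3.** *The sequences of Section 4 satisfy $\phi_1=1$ and, for all $t\le u$,*
$$\text{(a)}\quad\phi[t,u]\ge\frac{\phi_t\,(u-t+1)}{16},\qquad\qquad\text{(b)}\quad\sum_{s=t}^u\theta_s\phi_s\ge\frac{\phi_t^2\,r[t,u]}{64}.$$

*Proof.* We have $m_1\le\sum_sr_s/s\le\theta_1$, so $\phi_1=1$. By truncating $r$ and passing to the limit, we may assume that it has finite support. Note that $\theta_t$ is nonincreasing and $t^2\theta_t$ is nondecreasing. Hence $\theta_s\ge\theta_t/4$ for $s\le2t$.

*Claim.* Let $\mu=\sup_{v\ge u}r[t,v]/(v-t+1)$. At least half of the indices $s\in[t,u]$ have $m_s\le2\mu$.

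This is clear if $\mu=0$. Otherwise, let $b$ count the indices in $[t,u]$ with $m_s>2\mu$. Apply Lemma 1 with $a\equiv1$ and $q=r$, on a range that starts at $t$ and ends beyond both $u$ and the support of $r$. For some $v\ge u$, the $2\mu$-runs meeting $[t,u]$ lie in $[t,v]$ and have total length $b+v-u$. Therefore
$$2\mu(b+v-u)\le r[t,v]\le\mu(v-t+1).$$
This gives $2b\le u-t+1$, proving the claim.

*Case $u<2t$.* Since $\mu\le m_t$, at least half of the indices $s\in[t,u]$ have $\phi_s\ge\phi_t/8$. This proves (a). Part (b) follows from (a), using $\theta_s\ge\theta_t/4\ge\phi_tm_t/4$ and $m_t(u-t+1)\ge r[t,u]$.

*Case $u\ge2t$.* Apply the claim to a block $[n,2n-1]$. There $v-n+1\ge v/2$, so $\mu\le2\sum_{s\ge n}r_s/s\le\theta_n/8$. At least half of the block thus has $m_s\le\theta_n/4\le\theta_s$, that is, $\phi_s=1$. Consequently
$$\phi[n,2n-1]\ge\frac n2,\qquad\sum_{s=n}^{2n-1}\theta_s\phi_s\ge\frac{n\theta_n}8\ge\frac{r[n,4n]}2 .$$
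Sum over those $n=t,2t,4t,\dots$ whose blocks lie in $[t,u]$. These blocks cover at least a third of $[t,u]$, and the intervals $[n,4n]$ cover all of it. Since $\phi_t\le1$, both parts follow. ∎

### A.2 Proof of Theorem 1

Write $R=R(a,q)$.

**Upper bound.** By convexity of $h$,
$$F(\bar w)\le\sum_tq_tf_t+\frac\lambda2\Big\|\sum_tq_ty_t\Big\|^2 .$$
Lemma 2 and Minkowski's inequality give
$$\mathbb EF(\bar w)\le\tfrac32G^2R+\tfrac\lambda2G^2\Big(\sum_tq_t\sqrt{Q_t}\Big)^2. \tag{3}$$
This suffices if $\lambda=0$, so assume $\lambda>0$.

For $0<x\le\sqrt{Q_T}$, let $t(x)$ be the first index with $\sqrt{Q_t}\ge x$, and let $I_x=\{t:x\le\sqrt{Q_t}<2x\}$. Integrating over this range of $x$,
$$\sum_tq_t\sqrt{Q_t}=2\int q[I_x]\,dx,\qquad\int\frac{p[I_x]}x\,dx=\log2,\qquad\int xM_{t(x)}\,dx=\frac R2 .$$
For any $L>0$, the indices of $I_x$ with $S_t\le L$ have total $q$-weight at most $LM_{t(x)}$. The remaining ones have $q_t\le p_t/(\lambda L)$. Optimizing over $L$ gives $q[I_x]\le2\sqrt{M_{t(x)}p[I_x]/\lambda}$. By Cauchy–Schwarz,
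$$\Big(\sum_tq_t\sqrt{Q_t}\Big)^2\le\frac{8R\log2}\lambda .$$
So the right side of (3) is at most $(\frac32+4\log2)G^2R\le5G^2R$.

**Lower bound.** We build a scalar random process, and then regard its random variables as deterministic points of a Euclidean space.

Let $u_t$ attain the maximum defining $M_t$, and put $L_t=a[t,u_t]$. Let $B_1,\dots,B_T$ be independent Bernoulli variables with means $\beta_t=a_t^2/(4L_t^2)\in(0,\frac14]$. Define
$$\xi_t=\frac{4L_t}{a_t}(B_t-\beta_t),\qquad Y_0=0,\qquad Y_t=(Y_{t-1}-a_t+a_t\xi_t)_+ .$$
Since $\mathbb E\xi_t=0$ and $\mathbb E(1-\xi_t)^2\le5$, induction gives $\mathbb EY_t^2\le5Q_t\le5S_t^2$.

Because $4L_t\beta_t\le a_t$, we have $Y_t\ge Y_{t-1}+4L_tB_t-2a_t$. Fix $s$, and let $J=\{t:t\le s\le u_t,\ B_t=1\}$. If $J$ is nonempty, summing from its smallest element $j$ gives
$$Y_s\ge4\sum_{t\in J}L_t-2L_j\ge2\sum_{t\in J}L_t .$$
The final bound is trivial for empty $J$. Taking expectations,
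$$\sum_sq_s\mathbb EY_s\ge\sum_t2L_t\beta_t\,q[t,u_t]=\frac R2. \tag{4}$$

Now consider the space of functions of $(B_1,\dots,B_T)$, with $\langle X,X'\rangle=\mathbb E[XX']$. Put $\gamma=G/\sqrt{20}$ and
$$w_t=\gamma Y_t/A_t,\qquad \mathcal W=\operatorname{conv}\{0,w_1,\dots,w_T\},$$
$$F(w)=\gamma\langle1,w\rangle+\gamma\max\Big\{0,\max_t\langle-\xi_t,w\rangle\Big\}+\frac\lambda2\|w\|^2 .$$
All elements of $\mathcal W$ are nonnegative functions, so $F$ is minimized on $\mathcal W$ at $0$. The bound on $\mathbb EY_t^2$ gives $\|w_1\|\le D/2$, and $\lambda\|w\|\le G/2$ on $\mathcal W$.

For $s<t$, independence gives $\langle\xi_t,Y_s\rangle=0$. For $s\ge t$, the variable $Y_s$ is nondecreasing in $B_t$, so $\langle\xi_t,Y_s\rangle\ge0$. Hence the maximum in $F$ vanishes on $\mathcal W$, and index $t$ attains it at $w_{t-1}$. Therefore
$$g_t=\gamma(1-\xi_t)+\lambda w_{t-1}$$
is an exact subgradient at $w_{t-1}$, of norm at most $G$.

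The points $w_t$ are distinct, since $Y_t$ depends nontrivially on $B_t$ and earlier variables do not. So we may let the oracle return $g_t$ at $w_{t-1}$ for $2\le t\le T$, and $\gamma\cdot1+\lambda w$ elsewhere. We have
$$w_{t-1}-\eta_tg_t=\frac\gamma{A_t}(Y_{t-1}-a_t+a_t\xi_t).$$
The nearest nonnegative function to this point is $w_t$. Since $w_t\in\mathcal W$, it is also the projection onto $\mathcal W$. Thus SGD visits $w_1,\dots,w_T$, and (4) gives
$$F(\bar w)\ge\gamma^2\sum_sq_s\mathbb EY_s\ge G^2R/40 .$$
Finally, restrict $F$ to the span of the iterates and project the subgradients onto that span. The trajectory is unchanged, and the dimension is at most $T$. ∎

### A.3 Proof of Theorem 2

We first bound $R(a,r)$ for the schedule matched to a general $r$. The bounds hold on every range $\{1,\dots,T\}$.

**Case $\lambda>0$.** Here $a_t=\phi_t/\lambda$ and $A_t=\phi[1,t]$. Thus $Q_t\le t/\lambda^2$, and Lemma 3(a) gives $A_t\ge t/16$. Lemma 3(b) and monotonicity of $\theta$ give
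$$a_t^2\,\frac{r[t,u]}{a[t,u]}\le\frac{64\,\theta_t}\lambda\qquad(t\le u). \tag{5}$$
Since $\sum_ts/\max\{s,t\}^2\le2$, we have $\sum_t\theta_t\le32\sum_sr_s$. Therefore
$$R(a,r)\le\frac{2048}\lambda\sum_sr_s. \tag{6}$$
Also,
$$t\,\Delta(w_t)=\frac t{A_t}f_t+\frac{\lambda t}{2A_t^2}\|y_t\|^2\le16f_t+\frac{128\lambda}t\|y_t\|^2. \tag{7}$$
The last term has mean at most $128G^2/\lambda$. For $r=\pi$, Lemma 2 and (6) give $\sum_{t\le T}\pi_t\mathbb Ef_t\le CG^2/\lambda$. Letting $T\to\infty$ proves the first part.

**Case $\lambda=0$.** Put $b=a_1/\|\theta\|_2$. Then $a_t\ge b\,\theta_t\phi_t$, with equality for $t\ge2$. By Lemma 3(b), the maximal function of $r$ satisfies $M_t\le64/(b\phi_t^2)$. Since $\phi_1=1$,
$$R(a,r)\le\frac{64a_1^2}b+64b\|\theta\|_2^2=128\,\frac DG\,\|\theta\|_2. \tag{8}$$
We have $\sum_ts^2/\max\{s,t\}^4\le4/(3s)$. For $r_s=\pi_s\sqrt s$, the triangle inequality thus gives $\|\theta\|_2\le19$. Here $f_t=\Delta(w_t)$, so Lemma 2 with $q=r$ and $T\to\infty$ proves the second part. ∎

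### A.4 Proof of Theorem 3

By Theorem 1, it suffices to estimate $R=R(a,q)$.

**Case $\lambda>0$.** For the schedule matched to $r_t=p_t/t$, we have $q_t\le16r_t$. The upper bound follows from (6).

For an arbitrary schedule, define $\bar M_t=\max_{u\ge t}q[t,u]/S_u$ and $J_s=\{t\le s:S_t>S_s/2\}$. Taking the last $u$ with $S_u<2S_t$ in the maximum, we get
$$M_t\ge\bar M_t\ge\frac1{2S_t}\sum_{s:\,t\in J_s}q_s,\qquad\text{and also}\qquad a[J_s]\ge\frac{S_s}2. \tag{9}$$
Since $|J_s|\le s$, Cauchy–Schwarz gives
$$R\ge\sum_s\frac{q_s}{2S_s}\sum_{t\in J_s}a_t^2\ge\sum_s\frac{q_sS_s}{8s}=\frac1{8\lambda}\sum_s\frac{p_s}s .$$

**Case $\lambda=0$.** Put $x_u=p[1,u]/u$ for all $u\ge1$. For $r=p$,
$$\theta_t\le16\sum_s\frac{p_s}{\max\{s,t\}}=16\sum_{u\ge t}\frac{x_u}{u+1}.$$
The dual Hardy inequality gives $\|\theta\|_2\le32\|x\|_2$, and (8) gives the upper bound.

For an arbitrary schedule, we claim that
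$$p[1,u]\le\sum_{t\le\min\{u,T\}}a_t\min\{M_t,M_1\}.$$
We may assume $u\le T$. Partition $[1,u]$ into intervals, starting a new one at each index $s$ with $M_s\le M_1$. On the interval $I$ starting at $s$, we have $p[I]\le M_s\,a[I]$, and $M_s\le\min\{M_t,M_1\}$ for all $t\in I$. This proves the claim. Hardy's inequality now gives
$$\|x\|_2^2\le4M_1R\le4R^2/a_1^2 ,$$
so $R\ge D\|x\|_2/(2G)$. ∎

### A.5 Proof of Proposition 1

The stated weights have $q_t=a_t\mathbf 1_{t\le u}/Z$, where $Z=\lambda\sum_{t\le u}a_tS_t\ge\lambda S_u^2/2$. Hence $R=Q_u/Z\le2Q_u/(\lambda S_u^2)$.

Conversely, let $\varepsilon=\min_uQ_u/S_u^2$ and take any $p$. The sequence $\bar M_t$ is nonincreasing. Summation by parts and (9) give
$$R\ge\varepsilon\sum_t(S_t^2-S_{t-1}^2)\bar M_t\ge\varepsilon\sum_ta_tS_t\bar M_t\ge\frac\varepsilon2\sum_sq_s\,a[J_s]\ge\frac\varepsilon{4\lambda}.$$
Theorem 1 completes the proof. ∎

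### A.6 Proof of Proposition 2

For the last iterate, the quantity in Theorem 1 is
$$R_T=\frac1{\lambda S_T}\sum_{t\le T}\frac{a_t^2}{a[t,T]} .$$

**Upper bound.** Lemma 3(a) gives $R_T\le\frac{256}{\lambda T}\sum_{t\le T}\phi_t/(T-t+1)$. The sum is at most $1+\log T$, and the terms with $t\le T/2$ contribute at most $1$. If $\pi_T>0$, then $\theta_t\le16/t$ and $m_t\ge\pi_T/(T-t+1)$ imply, for $t>T/2$,
$$\frac{\phi_t}{T-t+1}\le\min\Big\{\frac1{T-t+1},\frac{32}{\pi_TT}\Big\}.$$
Splitting at $T-t+1=\pi_TT$ bounds the sum by $C\log(e/\pi_T)$.

**Lower bound.** Put $b_i=a[(i-1)n+1,in]$. Cauchy–Schwarz within each block gives
$$\lambda jn\,R_{jn}\ge\rho_j:=\frac j{b[1,j]}\sum_{i\le j}\frac{b_i^2}{b[i,j]} .$$
As in [3], we select a record time. Let $j\le k$ maximize $b[1,j]/j^{1/4}$, and put $\sigma_l=b[j-l+1,j]$ for $0\le l\le j$. Then
$$\sigma_l\ge b[1,j]\big(1-(1-l/j)^{1/4}\big)\ge b[1,j]\,\frac l{4j}.$$
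By Hardy's inequality,
$$\sum_{i\le j}\frac{b_i^2}{b[i,j]}\ge\sum_{l=1}^{j}\big(\sqrt{\sigma_l}-\sqrt{\sigma_{l-1}}\big)^2\ge\frac14\sum_{l=1}^{j}\frac{\sigma_l}{l^2}.$$
Thus $\rho_j\ge\frac1{16}\log j$, which suffices if $j\ge\sqrt k$. Otherwise,
$$\rho_k\ge\frac{k\sum_{i\le j}b_i^2}{b[1,k]^2}\ge\frac kj\Big(\frac{b[1,j]}{b[1,k]}\Big)^2\ge\sqrt{k/j}\ge k^{1/4}\ge\tfrac14\log k.\qquad∎$$

### A.7 Proof of Theorem 4

Now $\|v_t\|\le2G$. We show that both terms in (7), multiplied by $\lambda/G^2$, have exponential tails at an independent time $\tau\sim\pi$.

**The term $f_t$.** We use a level-set iteration in the style of John and Nirenberg [11]. Let $Z_t=\lambda f_t/G^2$. By (1), $Z_t\le Z_{t-1}+2$, and $Z_0=0$. Fix $T$, take $q=\pi+\theta$, and define
$$N(x)=\sum_{t\le T}q_t\Pr(Z_t>x),\qquad\text{so that } N(0)\le33 .$$
Lemma 3(a) gives $a_t^2\,\theta[t,u]/a[t,u]\le16\theta_t/\lambda$. Together with (5), this yields $a_t^2M_t\le80\theta_t/\lambda$ for this $q$.

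Apply Lemma 2 with $\ell=(x+2)G^2/\lambda$, where $x\ge0$. Then $\kappa_t\le4G^2\Pr(Z_{t-1}>x)$, which vanishes for $t=1$. Since $\theta_t\le q_{t-1}$,
$$640\,N(x+642)\le\sum_{t\le T}q_t\,\mathbb E(Z_t-x-2)_+\le320\sum_{t=2}^T\theta_t\Pr(Z_{t-1}>x)\le320\,N(x).$$
Iterating and letting $T\to\infty$, we get $\Pr(Z_\tau>x)\le66\cdot2^{-x/642}$.

**The term $\|y_t\|^2$.** We use a time-varying exponent, as in [14]. The middle term of (2) has nonpositive conditional mean and absolute value at most $4Ga_t\|y_{t-1}\|$. By Hoeffding's lemma, for $\nu>0$,
$$\mathbb E\big[e^{\nu\|y_t\|^2}\mid\text{past}\big]\le\exp\big((\nu+8\nu^2G^2a_t^2)\|y_{t-1}\|^2+4\nu G^2a_t^2\big).$$
Fix $u$, and take $\nu_t=1/(8G^2(Q_u+Q_t))$ for $0\le t\le u$. Then $\nu_t+8\nu_t^2G^2a_t^2\le\nu_{t-1}$ and $\sum_{t\le u}4\nu_tG^2a_t^2\le\frac12$. Iterating, and using $Q_u\le u/\lambda^2$,
$$\mathbb E\exp\Big(\frac{\lambda^2\|y_u\|^2}{16G^2u}\Big)\le e^{1/2}\qquad\text{for every }u .$$

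By (7), the variable $X=\lambda\tau\Delta(w_\tau)/G^2$ therefore satisfies $\Pr(X>x)\le Ce^{-cx}$ for all $x\ge0$. Integrating this tail gives $\mathbb Ee^{X/C'}\le2$ for a sufficiently large universal constant $C'$. ∎
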